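# A coupling proof of the central limit theorem for regeneration estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Athreya and Roy found the limit distribution of the regeneration estimator of an integral with respect to an infinite measure. They assumed that the sum of $|f|$ over an excursion has a finite second moment, that the sum of $f$ has positive variance, and that the excursion length has a regularly varying tail of index $-\alpha$, $0<\alpha<1$. We give a short proof of their theorem, in which a coupling and three variance computations replace the argument in Skorokhod space. The proof also shows that, under the same moment conditions, the estimator normalized by the square root of the number of regenerations is asymptotically normal for every distribution of the excursion length.

*Keywords:* Coupling; Monte Carlo; improper target; random index; regenerative sequence

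2020 Mathematics Subject Classification: Primary 60F05; Secondary 60K05, 65C05

## 1. Introduction

Consider the problem of computing $\lambda\equiv\int_S f\,\mathrm d\pi$ by simulation, where $f$ is an integrable real function on a measure space $(S,\mathcal S,\pi)$. For a probability measure $\pi$ one averages $f$ along an independent and identically distributed (i.i.d.) sample or along an ergodic Markov chain. When $\pi(S)=\infty$, averages along a recurrent chain with invariant measure $\pi$ tend to $0$. Athreya and Roy [2] proposed dividing by the number of regenerations rather than by the number of steps. Their setting is the following.

**Definition 1.** A sequence $\{X_n\}_{n\ge0}$ of $S$-valued random variables is *regenerative* if there are finite integer-valued random times $0\le T_1<T_2<\cdots$ such that, with $\tau_i\equiv T_{i+1}-T_i$, the excursions $(\tau_i,X_{T_i},\dots,X_{T_{i+1}-1})$, $i\ge1$, are i.i.d. and independent of the initial segment $(T_1,X_0,\dots,X_{T_1-1})$.

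The *canonical measure* of such a sequence is
$$\pi(A)\equiv\mathbb E\sum_{j=T_1}^{T_2-1}\mathbf 1_A(X_j),\qquad A\in\mathcal S. \tag{1}$$
With $N_n\equiv\#\{k\ge1:T_k\le n\}$, the *regeneration estimator* of $\lambda$ is
$$\hat\lambda_n\equiv\frac1{N_n}\sum_{j=0}^n f(X_j). \tag{2}$$
Its limit distribution is the main result of Athreya and Roy [3, Theorem 1]. Up to boundary terms, $N_n(\hat\lambda_n-\lambda)$ is a centred random walk evaluated at the index $N_n$, and the difficulty is that the index depends on the walk. If $\mathbb E\tau_1<\infty$, then $N_n/n$ tends to a positive constant and Anscombe's theorem [1] applies. Under the heavy tail assumption of [3], however, $N_n$ remains random on its own scale.

Limit laws of this kind for Markov chains were studied by Kesten [12] and Chen [5], among others. The proof in [3] follows Kasahara [11]. It establishes joint convergence of two partial sum processes in Skorokhod space, and obtains independence of their limits from the Lévy–Itô decomposition. It then reaches the index $N_n$ through an almost sure representation and the inversion of a stable process. Fernández [9] gave another proof for atomic Markov chains. That proof goes through a random index theorem whose hypothesis is again convergence in Skorokhod space, and it also assumes regular variation.

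In this paper we remove the dependence before taking any limit. Draw two independent excursions, keep the first if both are short, and otherwise keep the second. The excursion kept has the correct law. Its sum of $f$ is close in $L^2$ to that of the first excursion, while its length differs from that of the second by a bounded, centred amount. So the walk is close to one independent copy and the index is close to the other, and one variance identity bounds all the errors. Beyond this, the normal limit needs only the classical central limit theorem (CLT), the strong law of large numbers and Slutsky's theorem.

The idea of assembling one sequence from the short and long excursions of two independent sequences comes from the strong approximation work of Csáki, Csörgő, Földes and Révész [7] and of Csáki and Földes [6]. Those papers obtain almost sure rates under stronger assumptions. Our contribution is to use a symmetric form of the idea, with a single threshold, and to evaluate the errors directly at stopping times. This needs only second moments of the excursion sums and no information about the tail of $\tau_1$. Regular variation enters only when $N_n$ is replaced by a deterministic normalization. We are not aware of an earlier statement of the normal limit for an arbitrary law of $\tau_1$.

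## 2. Main results

For $i\ge1$, write
$$U_i\equiv\sum_{j=T_i}^{T_{i+1}-1}f(X_j),\qquad \eta_i\equiv\sum_{j=T_i}^{T_{i+1}-1}|f(X_j)|,\qquad \sigma^2\equiv\mathbb EU_1^2-\lambda^2 .$$
Throughout, $Z$ is an $N(0,1)$ variable and $B$ is a standard Brownian motion. A statistic is set to $0$ when it is undefined, for instance when $N_n=0$. Almost surely (a.s.), this affects only finitely many $n$.

**Theorem 1.** *Suppose that $\{X_n\}_{n\ge0}$ is regenerative with canonical measure $\pi$, and that $f\colon S\to\mathbb R$ is measurable.*

(i) *If $\int_S|f|\,\mathrm d\pi<\infty$ and $0<\sigma^2<\infty$, put*
$$Y_k(t)\equiv\frac{1}{\sigma\sqrt k}\bigg(\sum_{i=1}^{\lfloor kt\rfloor}(U_i-\lambda)+(kt-\lfloor kt\rfloor)(U_{\lfloor kt\rfloor+1}-\lambda)\bigg),\qquad t\ge0 .$$
*Then, as $k\to\infty$,* (a) $Y_k(1)\xrightarrow{\rm D}Z$, *and* (b) $Y_k(\cdot)\xrightarrow{\rm D}B$ *in $C[0,\infty)$.*

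(ii) *Suppose that, for some $0<\alpha<1$ and some slowly varying $L$,*
$$\mathbb P(\tau_1>x)\sim x^{-\alpha}L(x)\quad\text{as }x\to\infty, \tag{3}$$
*and put $b_n\equiv n^\alpha/L(n)$. Then* (a) $\pi(S)=\mathbb E\tau_1=\infty$, *and* (b)
$$N_n/b_n\xrightarrow{\rm D}V_\alpha\equiv\tilde V_\alpha^{-\alpha}, \tag{4}$$
*where $\tilde V_\alpha$ takes values in $(0,\infty)$ and has the stable law given by $\mathbb E\exp(-s\tilde V_\alpha)=\exp(-\Gamma(1-\alpha)s^\alpha)$, $s\ge0$.*

(iii) *Suppose that*
$$\mathbb E\eta_1^2<\infty\quad\text{and}\quad\sigma^2>0. \tag{5}$$

(a) *For every law of $\tau_1$,*
$$\frac{\sqrt{N_n}\,(\hat\lambda_n-\lambda)}{\sigma}\xrightarrow{\rm D}Z. \tag{6}$$

(b) *If (3) also holds then, with $V_\alpha$ independent of $B$,*
$$\frac{\sqrt{b_n}\,(\hat\lambda_n-\lambda)}{\sigma}\xrightarrow{\rm D}\frac{B(V_\alpha)}{V_\alpha}. \tag{7}$$

(c) *Statements* (a) *and* (b) *remain true with $\sigma$ replaced by $\sigma_n$, where*
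$$\sigma_n^2\equiv\frac1{N_n}\sum_{i=1}^{N_n}U_i^2-\hat\lambda_n^2. \tag{8}$$

This contains all of [3, Theorem 1], where (3) is assumed throughout part (iii). One consequence of dropping (3) from (6) is that the normal confidence interval can be used without knowing the tail of $\tau_1$, or even whether $\pi$ is finite.

**Corollary 1.** *Assume (5). For $0<p<1$, define $z_p$ by $\mathbb P(|Z|>z_p)=p$. Then the interval with endpoints $\hat\lambda_n\pm z_p\sigma_n/\sqrt{N_n}$ contains $\lambda$ with probability tending to $1-p$.*

**Remark 1.** The interpolation formula printed in [3, Theorem 1(i)(b)] omits a factor $\sqrt{\lfloor kt\rfloor/k}$ from its first term. Part (i) above states the intended formula.

**Remark 2.** The last term $U_{N_n}^2$ in (8) need not have been observed by time $n$. It may be left out, since the proof shows that $U_{N_n}^2/N_n\to0$ a.s.

Theorem 1 is proved in Section 4, and Corollary 1 is immediate from part (iii)(c). Parts (i) and (ii) are classical, and the new argument concerns part (iii). It does not use (i)(b).

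## 3. Examples

We first take an irreducible recurrent Markov chain on a countable set, started at a state $o$ and regenerating at each visit to $o$. For $x\ne o$, let $q_x$ be the probability that the chain started at $x$ reaches $o$ before returning to $x$. The number $\ell_x$ of visits to $x$ in an excursion has mean $\pi(x)$, and given $\ell_x\ge1$ it is geometric with parameter $q_x$. Hence $\mathbb E\ell_x^2=\pi(x)(2-q_x)/q_x$. Minkowski's inequality, used as in [3, Theorem 2], gives $\mathbb E\eta_1^2<\infty$ whenever
$$\sum_{x\ne o}|f(x)|\sqrt{\pi(x)/q_x}<\infty .$$

For the simple symmetric random walk on $\mathbb Z$ with $o=0$, the measure $\pi$ is counting measure and $q_x=1/(2|x|)$. This recovers the condition $\sum|f(x)|\sqrt{|x|}<\infty$ of [3]. On $\mathbb Z^2$, $\pi$ is again counting measure, $1/q_x=O(\log(2+|x|))$, and $\mathbb P(\tau_1>n)$ has order $1/\log n$; see [14, Chapter III]. Thus (3) fails, but Corollary 1 applies if $\sigma>0$ and $\sum|f(x)|\sqrt{\log(2+|x|)}<\infty$.

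In the second example the tail is not regularly varying of any index. Let $T_1=0$ and $\tau_i=4^{J_i}$, where the $J_i$ are i.i.d. with $\mathbb P(J_i=j)=2^{-j}$, $j\ge1$. The ratio $\mathbb P(\tau_1>2x)/\mathbb P(\tau_1>x)$ takes both values $1$ and $\frac12$ for arbitrarily large $x$. (See [13] for renewal counts without regular variation.) Let $X_n=n-T_{N_n}$, and let $f$ be the indicator of $\{1,4,4^2,\dots\}$. Then $U_i=\eta_i=J_i$, so the sum over an excursion and its length determine each other. Here $\lambda=\sigma^2=2$, and (6) gives $\sqrt{N_n/2}\,(\hat\lambda_n-2)\xrightarrow{\rm D}Z$.

## 4. Proofs of results

The variance identity we need is a standard form of Wald's second identity.

**Lemma 1.** *Let $\{\mathcal F_i\}_{i\ge0}$ be a filtration. For $i\ge1$, let $D_i$ be $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$, with mean $0$ and variance $v<\infty$. Then, for bounded stopping times $\mu,\nu\ge0$,*
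$$\mathbb E\bigg(\sum_{i=1}^{\mu}D_i-\sum_{i=1}^{\nu}D_i\bigg)^2=v\,\mathbb E|\mu-\nu| .$$

*Proof.* The difference is the finite sum $\sum_iH_iD_i$, where $H_i\equiv\mathbf 1_{\{\mu\ge i\}}-\mathbf 1_{\{\nu\ge i\}}$ is $\mathcal F_{i-1}$-measurable. Its terms are orthogonal, $\mathbb E(H_iD_i)^2=v\,\mathbb EH_i^2$, and $\sum_iH_i^2=|\mu-\nu|$. ∎

The next lemma contains the coupling. In it, $\xi_i$ and $\tau_i$ may depend on each other in any way.

**Lemma 2.** *Let $(\xi_i,\tau_i)$, $i\ge1$, be i.i.d. pairs with $\mathbb E\xi_1=0$, $\mathbb E\xi_1^2=1$ and $\tau_1\in\{1,2,\dots\}$. Fix an integer $t\ge0$, and put*
$$S_k\equiv\sum_{i=1}^k\xi_i,\qquad T_k\equiv t+\sum_{i=1}^{k-1}\tau_i,\qquad N_n\equiv\#\{k\ge1:T_k\le n\}.$$
*Then $S_{N_n}/\sqrt{N_n}\xrightarrow{\rm D}Z$. If, moreover, $N_n/b_n\xrightarrow{\rm D}V$ for some constants $b_n>0$, then*
$$\big(S_{N_n}/\sqrt{N_n},\,N_n/b_n\big)\xrightarrow{\rm D}(Z,V),$$
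*with $Z$ and $V$ independent.*

*Proof.* For $n\ge t$, write $N=N_n$ and $m=\mathbb EN_n$. Then $1\le N\le n+1$. Since $N_n\uparrow\infty$, we have $m\to\infty$.

*The coupling.* Take two independent copies $\{(\xi_i',\tau_i')\}$ and $\{(\xi_i'',\tau_i'')\}$ of the sequence of pairs. For the given $n$, let $G_i\equiv\{\max(\tau_i',\tau_i'')\le m^{1/4}\}$, and realize the original sequence as
$$(\xi_i,\tau_i)\equiv\begin{cases}(\xi_i',\tau_i')&\text{on }G_i,\\ (\xi_i'',\tau_i'')&\text{on }G_i^{\rm c}.\end{cases}$$
These pairs are independent. They have the correct law because $G_i$ is symmetric in the two copies, so that $\mathbb P((\xi_i',\tau_i')\in A,\,G_i)=\mathbb P((\xi_i'',\tau_i'')\in A,\,G_i)$ for every Borel set $A$. The assertions of the lemma concern only laws, so the realization may depend on $n$.

Let $S_k'$ be the partial sums of the $\xi_i'$. Define $T_k''$ from $t$ and the $\tau_i''$, and put $K\equiv\#\{k\ge1:T_k''\le n\}$. Then $K$ has the law of $N$ and is *independent* of $\{S_k'\}$. We shall compare $(S_N,N)$ with $(S_K',K)$.

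*The errors.* Let $\mathcal F_i$ be generated by the first $i$ pairs of both copies. Since $\{N\le i\}=\{T_{i+1}>n\}\in\mathcal F_i$, the variable $N$ is a bounded stopping time. So are $K$ and $\nu\equiv\min(N,K)$. By symmetry, both differences
$$\tau_i-\tau_i''=(\tau_i'-\tau_i'')\mathbf 1_{G_i},\qquad \xi_i-\xi_i'=(\xi_i''-\xi_i')\mathbf 1_{G_i^{\rm c}}$$
have mean $0$. The first is bounded in absolute value by $m^{1/4}$. The variance $\varepsilon_n$ of the second tends to $0$ by dominated convergence.

If $N<K$, then $T_{\nu+1}\ge n+1$. Also $T_{\nu+1}''\le n-(K-N-1)$, because $T_K''\le n$ and each $\tau_i''\ge1$. Hence $K-N\le T_{\nu+1}-T_{\nu+1}''$. The case $K<N$ is the same with the roles exchanged, so in all cases
$$|N-K|\le|T_{\nu+1}-T_{\nu+1}''|=\bigg|\sum_{i=1}^{\nu}(\tau_i-\tau_i'')\bigg| .$$
Applying Lemma 1 to $\tau_i-\tau_i''$, to $\xi_i'$ and to $\xi_i-\xi_i'$, in that order, gives
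$$\mathbb E(N-K)^2\le m^{3/2},\qquad \mathbb E(S_N'-S_K')^2=\mathbb E|N-K|\le m^{3/4},\qquad \mathbb E(S_N-S_N')^2=\varepsilon_nm .$$
Therefore
$$\frac{N-K}{m}\to0\quad\text{and}\quad\frac{S_N-S_K'}{\sqrt m}\to0\quad\text{in probability.} \tag{9}$$

*The normalization.* For integers $k\ge0$ and $j\ge1$, the event $\{T_{k+j}\le n\}$ implies both $T_{k+1}\le n$ and $t+(T_{k+j}-T_{k+1})\le n$. These two events are independent, with probabilities $\mathbb P(N>k)$ and $\mathbb P(T_j\le n)$. Thus
$$m=\sum_{j\ge1}\mathbb P(T_j\le n)\le k+\sum_{j\ge1}\mathbb P(T_{k+j}\le n)\le k+m\,\mathbb P(N>k),$$
that is, $\mathbb P(N\le k)\le k/m$. It follows that $\mathbb P(N\le\delta m)\le\delta$ for every $\delta>0$. So $m/N$ is bounded in probability, and we may replace $m$ by $N$ in (9):
$$\frac KN\to1\quad\text{and}\quad\frac{S_N}{\sqrt N}-\sqrt{\frac KN}\,\frac{S_K'}{\sqrt K}\to0\quad\text{in probability.} \tag{10}$$

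*The limit.* By the CLT, $\varphi_k(\theta)\equiv\mathbb E\exp(\mathrm i\theta S_k'/\sqrt k)\to \mathrm e^{-\theta^2/2}$ for each real $\theta$. Since $K\to\infty$ and $K$ is independent of $\{S_k'\}$, bounded convergence gives, for real $s$ and any $b_n>0$,
$$\mathbb E\exp\bigg(\mathrm i\theta\frac{S_K'}{\sqrt K}+\mathrm is\frac K{b_n}\bigg)=\mathbb E\big[\varphi_K(\theta)\,\mathrm e^{\mathrm isK/b_n}\big]=\mathrm e^{-\theta^2/2}\,\mathbb E\,\mathrm e^{\mathrm isN/b_n}+o(1).$$
This proves both assertions with $(S_K',K)$ in place of $(S_N,N)$, the first by taking $s=0$. By (10) and Slutsky's theorem, they hold for $(S_N,N)$. ∎

*Proof of Theorem 1.* Conditioning on $T_1=t$ does not change the law of the excursions, and none of the stated limits depends on $t$. By dominated convergence in the sum over $t$, we may assume that $T_1=t$ is constant.

(i) Linearity and monotone convergence extend (1) to $\mathbb E\eta_1=\int_S|f|\,\mathrm d\pi$ and, when this is finite, to $\mathbb EU_1=\lambda$. So the variables $\xi_i\equiv(U_i-\lambda)/\sigma$ are i.i.d. with mean $0$ and variance $1$. For any such sequence, (a) is the statement of the CLT and (b) is the statement of Donsker's theorem [10, Chapter 2, Theorem 4.20].

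(ii) We include the classical argument; see [8]. By (3), $x\,\mathbb P(\tau_1>x)\to\infty$, so $\pi(S)=\mathbb E\tau_1=\infty$. Karamata's Abelian theorem [4, Corollary 8.1.7] states that (3) implies
$$1-\mathbb E\,\mathrm e^{-u\tau_1}\sim\Gamma(1-\alpha)u^\alpha L(1/u)\quad\text{as }u\downarrow0 .$$
Fix $x>0$ and put $k=\lfloor xb_n\rfloor$. Since $b_n\to\infty$, for every $s>0$ we have
$$\mathbb E\,\mathrm e^{-sT_{k+1}/n}=\mathrm e^{-st/n}\bigg(1-\frac{\Gamma(1-\alpha)s^\alpha+o(1)}{b_n}\bigg)^{k}\to\exp(-x\Gamma(1-\alpha)s^\alpha).$$
The limit tends to $1$ as $s\downarrow0$ and to $0$ as $s\to\infty$. By the continuity theorem for Laplace transforms [8, Section XIII.1], $T_{k+1}/n\xrightarrow{\rm D}x^{1/\alpha}\tilde V_\alpha$, with $0<\tilde V_\alpha<\infty$ a.s. Whenever $\mathbb P(V_\alpha=x)=0$, it follows that
$$\mathbb P(N_n\le xb_n)=\mathbb P(T_{k+1}>n)\to\mathbb P(\tilde V_\alpha\ge x^{-1/\alpha})=\mathbb P(V_\alpha\le x).$$
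This is (4).

(iii) Condition (5) implies the hypotheses of (i), so Lemma 2 applies to the pairs $(\xi_i,\tau_i)$. Put $\eta_0\equiv\sum_{j<T_1}|f(X_j)|$, which is finite. For $n\ge t$, the sums $\sum_{j=0}^nf(X_j)$ and $\sum_{i=1}^{N_n}U_i$ differ only by the initial segment and by the part of excursion $N_n$ after time $n$. Hence
$$\bigg|\frac{\sqrt{N_n}\,(\hat\lambda_n-\lambda)}{\sigma}-\frac{S_{N_n}}{\sqrt{N_n}}\bigg|\le\frac{\eta_0+\eta_{N_n}}{\sigma\sqrt{N_n}}. \tag{11}$$
By the strong law, $k^{-1}\sum_{i=1}^k\eta_i^2$ has a finite limit a.s., and so $\eta_k^2/k\to0$ a.s. As $N_n\to\infty$, the right-hand side of (11) tends to $0$ a.s. The first assertion of Lemma 2 now gives (6).

If (3) holds, then (4), (11) and the second assertion of Lemma 2 give
$$\bigg(\frac{\sqrt{N_n}\,(\hat\lambda_n-\lambda)}{\sigma},\,\frac{N_n}{b_n}\bigg)\xrightarrow{\rm D}(Z,V_\alpha),$$
with independent coordinates and $V_\alpha>0$ a.s. Dividing the first coordinate by the square root of the second shows that the left-hand side of (7) converges in distribution to $Z/\sqrt{V_\alpha}$. This has the same law as $B(V_\alpha)/V_\alpha$, because given $V_\alpha=v$ both are $N(0,1/v)$.

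Finally, (11) and the strong law give $\hat\lambda_n\to\lambda$ a.s. The strong law for the $U_i^2$ then gives $\sigma_n^2\to\sigma^2$ a.s., and (c) follows from Slutsky's theorem. ∎
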